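# The Deficiency Introduced by Resampling in the Presence of Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A value that is repeated in a bootstrap resample may have been observed several times, or observed once and drawn several times. How much does this ambiguity cost? We show that the largest possible Le Cam deficiency of $m$ values resampled from $n$ independent and identically distributed observations is of order $\min(1,n^2m^{-3/2})$ for $m\le n^2$, and decays exponentially in $m/n^2$ thereafter. We also show, for arbitrary experiments and $m\ge n^{1+\gamma}$, that resampling costs no more than discarding $O(n^2/m+\log n)$ observations, up to an error of $1/n$. The resample size needed to recover half of the sample is of order $n\log^2n$. For experiments of parametric type and $n^{1+\gamma}\le m\le n^2/\log n$ it follows that the deficiency is $O(n/m)$, a rate attained by Bernoulli trials.

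**Keywords:** deficiency, resampling, bootstrap, thinning, comparison of experiments.

**2020 Mathematics Subject Classification:** 62B15.

## 1. INTRODUCTION

Drawing with replacement from a sample loses information in two ways. Some observations are never drawn, and the multiplicities of the others are distorted. The second effect is harmless for non-atomic laws, where every true multiplicity is one. This paper measures it for general laws.

Let $\mathcal E=(X,P_\theta;\theta\in\Theta)$ be an experiment and $\mathcal E^{\otimes n}$ its $n$-fold repetition. Let $\mathsf R_m\mathcal E^{\otimes n}$ be the experiment in which one sees only $m$ uniform draws, with replacement, from the $n$ observations. We study the deficiency, in the sense of Le Cam [9],
$$D_{n,m}(\mathcal E)=\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n}).$$

This quantity was introduced by Wiklund [20]. His Theorem 9 bounds it from below by the deficiency due to the missed observations, with equality in the non-atomic case. His Theorem 11 shows that this lower bound is of order $(1-1/n)^m$ when $\delta(\mathcal E^{\otimes n-l},\mathcal E^{\otimes n})\asymp l/n$. Upper bounds for experiments with atoms are left as an open question in [20, Section 6]. The only one mentioned there has the form $\exp(-Cm/n^2)$ and is of no use until $m$ reaches $n^2$. We know of no later improvement.

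We answer this question in two forms. First we determine the worst case over all experiments, which tends to zero exactly when $m/n^{4/3}\to\infty$. Secondly we give a converse to Wiklund's inequality, bounding $D_{n,m}(\mathcal E)$ from above by the information in additional observations, for every $\mathcal E$. In the parametric case the resulting rate is $n/m$, and this is attained. Thus distorted multiplicities can cost far more than missed observations.

The method is to treat the resample as a noisy measurement of the multiplicities. Small multiplicities are recovered by rounding. For large ones we make the noise symmetric and conditionally independent of the signal. We then either bound its effect directly or absorb it into the randomness of deleting observations.

The information in additional observations has been studied by Le Cam [10], Helgeland [5], Mammen [13] and Wiklund [21], and under the name of sample amplification in [1, 2, 4]. Yatracos [22] considers the effect of finite resampling on particular bootstrap estimates. Several of our tools have precedents. Building a Markov kernel from a nearly positive signed kernel is the approach of Lou, Bresler and Pananjady [11, 12], and signed Krawtchouk expansions appear in Roos [16]. Accumulating small risk differences over a product prior is the method of [1, Section 5] and [21]. Complex interpolation for Poisson mixtures is used, for example, by Teh and Polyanskiy [17].

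Section 2 fixes notation and Section 3 states the results. Section 4 develops the reduction on which the upper bounds rest. Sections 5 and 6 treat the general and the parametric case, and Section 7 proves the lower bounds. Section 8 lists what remains open. Auxiliary lemmas and two technical proofs are in Appendices A and B.

## 2. NOTATION AND CONVENTIONS

All sample spaces are countably separated, so that ties between observations are events. Total variation distance and deficiency are normalized to $[0,1]$. We write $\|\cdot\|_1$ for the total mass norm of a signed measure. We use the standard descriptions of deficiency by randomizations and by Bayes risks [18]. Our upper bounds come from Markov kernels that do not depend on the experiment.

The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence. We write $(x)_j$ for a falling factorial. The variables $Z,Z',Z_x$ are independent standard normals.

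A *configuration* is a finite multiset of points of $X$. Laws of configurations are identified with exchangeable laws of vectors. The product of two such laws is the law of the union of independent configurations. It extends bilinearly to signed measures, and $\|\cdot\|_1$ is submultiplicative. Let $z_x$ be the point mass at the configuration $\{x\}$, and put $z^\rho=\prod_xz_x^{\rho_x}$. A law $P$ on $X$ is regarded as the law of a one-point configuration, so $P^n$ stands for $P^{\otimes n}$.

The *thinning* $\mathsf T_\varepsilon$ deletes each point independently with probability $\varepsilon$. It is multiplicative and acts on polynomials by the substitution $z\mapsto\varepsilon+(1-\varepsilon)z$. The kernel $\mathsf S_k$ selects $k$ points uniformly without replacement, with a fixed arbitrary output if fewer are available.

## 3. MAIN RESULTS AND EXAMPLES

We begin with the worst case.

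**Theorem 1.** *For all sufficiently large $n$ and all $m\ge1$,*
$$c\min\Big(1,\frac{n^2}{m^{3/2}}\Big)e^{-Cm/n^2}\le\sup_{\mathcal E}D_{n,m}(\mathcal E)\le C\min\Big(1,\frac{n^2}{m^{3/2}}\Big)e^{-cm/n^2}.$$
*In particular, as $n\to\infty$ the supremum tends to zero if and only if $m/n^{4/3}\to\infty$.*

Far smaller resamples suffice if one is willing to give up some observations.

**Theorem 2.** *Let $n\ge2$ and $l\le n$. Suppose that one of the following holds, with a sufficiently large constant:*

1. $l\ge C\big((n^2/m)\log^2n+\log n\big)$;
2. $m\ge n^{1+\gamma}$ *for some $\gamma>0$, and* $l\ge C_\gamma(n^2/m+\log n)$.

*Then every experiment satisfies $\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n-l})\le1/n$, and consequently*
$$D_{n,m}(\mathcal E)\le\delta(\mathcal E^{\otimes n-l},\mathcal E^{\otimes n})+1/n.\tag{1}$$

By the first part, $Cn\log^2n$ draws suffice to simulate half of the sample. This order is optimal. It exceeds the coupon collector's $n\log n$, which suffices to recover a whole non-atomic sample.

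**Proposition 3.** *Let $\mathcal E$ consist of all laws on the nonnegative integers. There is a $c>0$ such that $\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes\lfloor n/2\rfloor})\to1$ when $n\to\infty$ and $m\le cn\log^2n$.*

The next result assumes only the upper half of the hypothesis of [20, Theorem 11].

**Corollary 4.** *Suppose that $\delta(\mathcal E^{\otimes n-l},\mathcal E^{\otimes n})\le C_0l/n$ for all $l\le n$, where $C_0\ge1$. For large $n$,*
$$D_{n,m}(\mathcal E)\le\begin{cases}CC_0\,(n/m)\log^2n&\text{for all }m,\\ C_\gamma C_0\,n/m&\text{if }n^{1+\gamma}\le m\le n^2/\log n,\\ C\,(n/m)\,e^{-cm/n^2}&\text{if }m\ge n^2.\end{cases}$$

One family of finite experiments gives lower bounds for both Theorem 1 and Corollary 4.

**Proposition 5.** *Let $n$ be sufficiently large, $m\ge n$ and $1\le d\le n^{2/3}$. Let $\mathcal C$ be the experiment on $\{1,\dots,d\}\times\{+,-\}$ given by*
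$$P_\theta(\{(i,\pm)\})=\frac{1\pm\theta_i\sqrt{d/n}}{2d},\qquad\theta\in\{-1,1\}^d.$$
*Then $D_{n,m}(\mathcal C)\ge c\min\big(1,\sqrt d\,(n/m)\,e^{-Cmd/n^2}\big)$.*

**Example 6.** Let $\mathcal B$ be the Bernoulli experiment with success probability in $(0,1)$. As in [4, Lemma 3.4], duplicate a random one of $j$ observations and shuffle. The result has density, with respect to $P^{\otimes j+1}$, equal to the average over pairs of $\mathbf 1\{x_i=x_{i'}\}/P(\{x_i\})$. These terms are uncorrelated, with mean and variance one. Hence $\delta(\mathcal B^{\otimes j},\mathcal B^{\otimes j+1})\le1/(j+1)$, and Corollary 4 applies with $C_0=2$. Proposition 5 with $d=1$ gives
$$D_{n,m}(\mathcal B)\ge c\,(n/m)\,e^{-Cm/n^2},\qquad m\ge n.$$
So the second bound of Corollary 4 has the optimal order, and the third is optimal up to its two constants. In particular, the non-atomic rate $(1-1/n)^m$ does not extend to experiments with atoms.

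## 4. RESAMPLING AND THINNING

Let $P$ be the law of an observation, let $N_x$ be the multiplicity of $x$ in the sample, and put
$$a=m/(4n).$$
Cut from the resample two blocks of independent $\mathrm{Poi}(m/4)$ lengths. Up to an error $e^{-m/6}$ in total variation, this gives for each $x$ two counts with law $\mathrm{Poi}(aN_x)$, all independent given the sample. Every sampled value occurs in the first block except with probability $ne^{-a}$. At these costs we assume that the counts and the set of sampled values are available.

By Chernoff's inequality, if $M\sim\mathrm{Poi}(aN)$ with $N\ge1$, then
$$\mathbb P(|M/a-N|\ge1/2)\le2e^{-ca/N}.\tag{2}$$
For multiplicities too large to be found by rounding we use two conversions, proved in Appendix B. The first accepts an inflated variance in return for an exponentially small error; compare [14] for matched variances.

**Lemma 7.** *For each $\Lambda>0$ there is a Markov kernel taking $\mathrm{Poi}(\lambda)$ to within $2e^{-\Lambda/2}$ of $\mathrm N(\lambda,64\Lambda)$ for all $\lambda\in[0,\Lambda]$.*

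**Lemma 8.** *There is a $c_0>0$ with the following property. Let $L\ge1$, $0<\varepsilon\le1/2$ and $0<\sigma^2\le c_0\varepsilon L$. Then some Markov kernel takes $\mathrm N(N,\sigma^2)$ to within $Ce^{-c\varepsilon L}$ of $\mathrm{Bin}(N,1-\varepsilon)$ for all integers $N\in[L/4,L]$.*

Together they allow us to thin a multiplicity without knowing it.

**Lemma 9.** *If $\varepsilon\le1/2$ and $\varepsilon a$ exceeds a sufficiently large constant, some Markov kernel takes $\mathrm{Poi}(aN)$ to within $Ce^{-c\sqrt{\varepsilon a}}$ of $\mathrm{Bin}(N,1-\varepsilon)$ for all integers $N\ge1$.*

*Proof.* Split the count into independent $M',M''\sim\mathrm{Poi}(aN/2)$, and put $L=4M'/a$. Except with probability $2e^{-ca}$ we have $N\le L\le4N$.

If $L\le\sqrt{a/\varepsilon}$, round $2M''/a$ and thin the result. By (2), the error is at most $2e^{-c\sqrt{\varepsilon a}}$.

Otherwise apply Lemma 7 to $M''$ with $\Lambda=aL/2$, and rescale to $\mathrm N(N,128L/a)$. Now Lemma 8 applies, and $\varepsilon L\ge\sqrt{\varepsilon a}$. □

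*Proof of Theorem 2, part 1.* Take $\varepsilon=B\log^2n/a$ with $B$ a large constant. Since $l\le n$, a large constant in the hypothesis forces $n$ to be large and $\varepsilon\le1/2$. Applying Lemma 9 to each sampled value simulates $\mathsf T_\varepsilon P^n$ with error $O(n^{-2})$. More than $l$ points are deleted with probability at most $e^{2\varepsilon n-l}\le n^{-2}$. It remains to apply $\mathsf S_{n-l}$. Inequality (1) is the triangle inequality. □

For the sharper bounds the noise level must be fixed in a way that leaves part of the sample untouched. We therefore introduce an auxiliary observation. Let
$$A=\{x:nP(\{x\})\ge\sqrt a/2\}.$$
Mark each observation lying in $A$ independently with probability $1/2$, and let $W$ be the marked configuration. Given $W$, the other $n'=n-|W|$ observations are independent, with a common law $P'$ satisfying $P'(\{x\})\ge P(\{x\})/2$. Put
$$H=\{x\in A:W_x\ge\sqrt a\},\qquad\sigma_x^2=256W_x/a,\qquad Y_x=N_x+\sigma_xZ_x.$$
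The *ideal observation* consists of $H$, the pairs $(W_x,Y_x)$ for $x\in H$, and all observations outside $H$. Call $W$ *regular* if $n'\ge n/4$ and $W_x\le nP(\{x\})$ for all $x\in A$.

**Proposition 10.** *Let $1\le a\le n^2$. A Markov kernel not depending on $P$ takes the resample to within $Cne^{-c\sqrt a}$ of the ideal observation. Except with probability $Cne^{-c\sqrt a}$, the configuration $W$ is regular and $N_x\le4W_x$ for all $x\in H$.*

*Proof.* We may assume that $a$ is large. Apply Lemma 9 with $\varepsilon=1/2$ to the first block. Within the stated error this gives conditionally independent $W_x\sim\mathrm{Bin}(N_x,1/2)$ for all sampled $x$. Those with $x\in A$ serve as the marks.

By Chernoff's inequality and a union bound over the observations and over $A$, the following hold outside an event of probability $Cne^{-c\sqrt a}$:

- $W$ is regular;
- $N_x<\sqrt a$ for every sampled $x\notin A$;
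- $N_x\le4\max(W_x,\sqrt a)$ for every sampled $x$.

Then $H$ is the set of all sampled $x$ with $W_x\ge\sqrt a$, so it can be found without knowing $P$. Now use the second block. For $x\notin H$, recover $N_x\le4\sqrt a$ by (2). For $x\in H$, obtain $Y_x$ from Lemma 7 with $\Lambda=4aW_x$. □

Rounding $Y_x$ gives $N_x+\xi_x$, where $\xi_x$ is the integer nearest to $\sigma_xZ_x$. Given $W$, the $\xi_x$ are symmetric, mutually independent, and independent of the sample.

## 5. BOUNDS IN THE GENERAL CASE

The rounded multiplicities need not add up to $n$. We repair the total at random and show that the remaining perturbation is hard to detect.

*Proof of the upper bound in Theorem 1.* We may assume that $m\ge n^{4/3}$. If $a\ge Kn\log n$ for a large constant $K$, round every count. By (2) the error is at most $Cne^{-ca/n}$, which implies the claim with a smaller $c$. If $a<Kn\log n$, the errors in Proposition 10 are $O(n^{-3})$, which is below the claimed bound for small $c$. We may thus work with the ideal observation and condition on a regular $W$. We assume $H\neq\emptyset$, since otherwise the sample is known.

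*The reconstruction.* For $x\in H$ put
$$v_x=\sigma_x^2e^{-1/(16\sigma_x^2)},\qquad q_x=v_x\Big/\sum_{y\in H}v_y.$$
The sum $\Delta=\sum_x\xi_x$ is observable because $n$ is known. Draw $|\Delta|$ independent points from $q$, and for each one subtract $\operatorname{sign}\Delta$ from its rounded multiplicity. The output is $N+\zeta$, where $\sum_x\zeta_x=0$ and $\zeta$ is independent of the unmarked observations. Replacing outputs with a negative entry by a fixed configuration cannot increase the error.

Let $t\in[-1,1]^H$, $\bar t=\sum q_xt_x$ and $s=\sum q_xt_x^2$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
$$\mathbb E(e^{\langle t,\zeta\rangle}\mid\xi)\le e^{\langle t,\xi\rangle-\Delta\bar t+|\Delta|s}\le\prod_xe^{(t_x-\bar t)\xi_x+s|\xi_x|}.$$
Lemma 11 now gives the first of the inequalities
$$\mathbb Ee^{\langle t,\zeta\rangle}\le\exp\Big(C\sum_xv_xt_x^2\Big),\qquad\mathbb E\zeta_x^2\le Cv_x.\tag{3}$$
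The second follows by expanding the first at $t=0$.

*Poissonization.* Let $e_j$ be the total variation distance by which adding $\zeta$ changes the law $(P')^j$. We must bound $e_{n'}$. Adding an independent observation commutes with adding $\zeta$, so $e_j$ is nonincreasing. Since $\zeta$ preserves size, the corresponding distance for a sample of size $J\sim\mathrm{Poi}(n/8)$ is $\mathbb Ee_J\ge e_{n'}/2$.

In that sample the counts in $H$ are independent of the rest. Their law is $\Pi_\lambda=\bigotimes_{x\in H}\mathrm{Poi}(\lambda_x)$, where $\lambda_x=nP'(\{x\})/8\ge W_x/16\ge ca\sigma_x^2$. Define
$$S=\sum_x(1+v_x)\zeta_x^2/\lambda_x^2.$$
We have $v_x(1+v_x)\le C\sigma_x^6e^{-1/(32\sigma_x^2)}$ and $\sum\sigma_x^2\le256n/a$. Hence (3) yields
$$\mathbb ES\le Ca^{-2}\sum_x\sigma_x^2e^{-1/(32\sigma_x^2)}\le Cna^{-3}e^{-ca/n}.\tag{4}$$

*The distance.* On the event $G=\{S\le1/4\}$ we have $|\zeta_x|\le\lambda_x/2$. For each such $\zeta$, Lemma 12 shows that the translate of $\Pi_\lambda$ by $\zeta$ is within $C\sqrt S$ of $\Pi_{\lambda+\zeta}$.

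To the mixture $\nu=\mathbb E(\mathbf 1_G\Pi_{\lambda+\zeta})$ we apply the usual second moment calculation [6]. With $(\zeta',G')$ an independent copy of $(\zeta,G)$,
$$\begin{aligned}\|\nu-\Pi_\lambda\|_1^2&\le\mathbb E\Big(\mathbf 1_G\mathbf 1_{G'}\exp\sum_x\frac{\zeta_x\zeta_x'}{\lambda_x}\Big)-2\mathbb P(G)+1\\&\le\mathbb E(\mathbf 1_Ge^{CS})-2\mathbb P(G)+1\le\mathbb P(G^c)+C\,\mathbb ES.\end{aligned}$$
The second step applies (3) to $\zeta'$ with $t_x=\zeta_x/\lambda_x$. Since $\mathbb P(G^c)\le4\mathbb ES$ and $e_{n'}\le1$, we conclude that $e_{n'}\le C\sqrt{\mathbb ES}$. By (4), this is at most $Cn^2m^{-3/2}e^{-cm/n^2}$. □

## 6. BOUNDS IN THE PARAMETRIC CASE

To reach the rate $n/m$ we must thin with $\varepsilon$ of order $1/a$. For multiplicities near $a$, neither rounding nor Lemma 8 is then accurate enough. For these we modify the thinning so that it cancels a fixed number of moments of the rounding error.

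*Proof of Theorem 2, part 2.* By discarding draws we may assume that $\gamma\le1$ and $m\le n^2$. Fix an even $r\ge16/\gamma$, and let $\varepsilon=B/a$ with $B$ sufficiently large in terms of $r$. Constants in this proof may depend on $\gamma$. As before, the hypothesis allows us to assume that $n$ is large. By Proposition 10 we may start from the ideal observation.

*The kernel.* Observations outside $H$ are thinned directly. If $x\in H$ and $W_x>a\log n$, thin $N_x$ by Lemma 8 with $L=4W_x$. The errors add up to $O(n^{-2})$, so we treat these thinnings as exact.

Call the other $x\in H$ *moderate*. For these $\sigma_x^2\le256\log n$. At a further cost $O(n^{-2})$ we may replace $\xi_x$ by zero when $|\xi_x|>100\log n$. Let $\phi_x(z)=\mathbb E(z^{\xi_x}\mid W)$ and $h_x=\lfloor W_x/2\rfloor$.

Since $\sigma_x^2\le(768/B)\varepsilon h_x$, Lemma 13 provides a Laurent polynomial $V_x$ such that $\mathsf T_\varepsilon(z^{h_x}V_x)$ is a probability generating function. Draw an integer from that law, add an independent $\mathrm{Bin}(N_x+\xi_x-h_x,1-\varepsilon)$ variable, and use the sum as the multiplicity of $x$. Finally, apply $\mathsf S_{n-l}$ to the whole configuration.

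*The error.* Condition on a regular $W$. Before the final step, the output has law
$$(\mathsf T_\varepsilon P')^{n'}\prod_{x\in A}F_x.\tag{5}$$
Here $F_x=\mathsf T_\varepsilon\big(z_x^{W_x}\phi_x(z_x)V_x(z_x)\big)$ for moderate $x$. For other $x$ it equals $F_x^0:=\mathsf T_\varepsilon z_x^{W_x}$. All these factors are probability measures. Replacing every $F_x$ by $F_x^0$ gives the conditional law of the exactly thinned sample.

The Laurent polynomial $\phi_xV_x-1$ vanishes to order $r$ at $1$. Its exponents are $O(\log n)$ in modulus, and the sum of its absolute coefficients is at most $(\log n)^C$. Dividing by $z-1$ multiplies this sum by at most $O(\log n)$. Hence
$$F_x-F_x^0=(z_x-1)^r\sum_{|i|\le C\log n}g_{x,i}\,\mathsf T_\varepsilon z_x^{W_x+i},\qquad\sum_i|g_{x,i}|\le(\log n)^C.$$

Replace the factors of (5) one at a time. The total change is a linear combination, of absolute weight at most $n(\log n)^C$, of measures $(z_x-1)^rQ$. Each $Q$ is a probability measure of the form (5), with factor $\mathsf T_\varepsilon z_x^{W_x+i}$ at $x$ and factor $F_y$ or $F_y^0$ at each $y\neq x$. In particular, $Q$ is a mixture of measures $z^\rho(P')^j$, with $\rho$ supported in $A$ and $j\sim\mathrm{Bin}(n',1-\varepsilon)$.

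To control the size $|\rho|+j$, evaluate the generating functions at $1/e$. At $z=\varepsilon+(1-\varepsilon)/e$ we have
$$ez\le e^{2\varepsilon},\qquad\phi_y(z)\le\mathbb E\cosh(2\sigma_yZ)=e^{2\sigma_y^2},\qquad|V_y(z)|\le e^{C\varepsilon W_y},$$
the last by the coefficient bound in Lemma 13. Therefore
$$\mathbb E_Qe^{\,n-|\rho|-j}\le e^{C(\varepsilon n+\log n)}.$$
If $C_\gamma$ is large enough, it follows that $|\rho|+j\ge n-l$ and $j\ge n/10$, except with probability $O(n^{-4})$.

Since $P'(\{y\})\ge\sqrt a/(4n)$ on $A$, Lemma 14 gives
$$\|\mathsf S_{n-l}((z_x-1)^rQ)\|_1\le Ca^{-r/4}+Cn^{-4}\le Cn^{-4}.$$
Summing and averaging over $W$, the output is within $O(n^{-2})$ of $\mathsf S_{n-l}\mathsf T_\varepsilon P^n$. That law is within $e^{2\varepsilon n-l}\le n^{-2}$ of $P^{n-l}$. □

*Proof of Corollary 4.* For $m\ge n^2$ use Theorem 1. For $m\le n^2$ use (1) with the smallest $l$ allowed by the relevant part of Theorem 2. If that $l$ exceeds $n$, the asserted bound is trivial. □

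## 7. BOUNDS FROM BELOW

We first show that resampling loses a little information about each coordinate of $\mathcal C$. We then add up these losses by means of a convex functional.

*Proof of Proposition 5.* Give $\theta$ the uniform prior. Let $T_i$ and $U_i$ count the points with first coordinate $i$ in the sample and in the resample. Let $S_i$ and $Y_i$ be the respective counts of $(i,+)$. The pair $(T,U)$ is independent of $\theta$. Given this pair, the triples $(\theta_i,S_i,Y_i)$ are independent, with
$$S_i\mid\theta_i\sim\mathrm{Bin}\big(T_i,(1+\theta_i\sqrt{d/n})/2\big),\qquad Y_i\mid S_i,\theta_i\sim\mathrm{Bin}(U_i,S_i/T_i).$$

*One coordinate.* With probability tending to one, all the ratios $T_id/n$ and $U_in/(T_im)$ lie in $[1/2,2]$. Condition on such values, and write $t=T_i$ and $u=U_i$. The posterior mean of $\theta_i$ given $S_i=k$ is
$$F(k)=\tanh\big((2k-t)\operatorname{artanh}\sqrt{d/n}\big).$$
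For $|k-t/2|\le3\sqrt t$ we have $F'(k)\ge c/\sqrt t$ and, by Stirling's formula, $\mathbb P(S_i=k)\ge c/\sqrt t$.

Put $j=\lceil t/\sqrt u\rceil\le2\sqrt t$. For $|k-t/2|\le\sqrt t$, the laws of $Y_i$ given $S_i=k$ and given $S_i=k+j$ have Kullback–Leibler divergence at most $Cuj^2/t^2\le C(1+u/t^2)$. Two laws with divergence $K$ have common mass at least $e^{-K}/2$ [19, Lemma 2.6]. So for any estimator of $F(S_i)$ from $Y_i$, the mean squared errors at $k$ and $k+j$ add up to at least $c(j^2/t)e^{-Cu/t^2}$. Summing over $k$ gives
$$g_i:=\mathbb E\big(\mathbb E(\theta_i\mid S_i)-\mathbb E(\theta_i\mid Y_i)\big)^2\ge c\,(n/m)\,e^{-Cmd/n^2}.\tag{6}$$

*A functional.* Let $\psi(y)=1/(1+e^{-y})$, $s=2\sqrt d$ and $f(x)=x\psi((\log x-b)/s)$, where $b$ is chosen below. Since $\psi'=\psi(1-\psi)$ and $|\psi''|\le\psi'$,
$$0\le f'\le1,\qquad f''(x)\ge\frac{\psi'((\log x-b)/s)}{2sx}.\tag{7}$$
For a finite experiment $\mathcal F=(Q_\theta)$ with average $\bar Q$, put $L=Q_\theta/\bar Q$ and
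$$\Phi(\mathcal F)=2^{-d}\sum_{\theta,y}\bar Q(y)f(L(\theta,y))=\mathbb E\,\psi((\log L-b)/s).$$
By convexity, Markov kernels cannot increase $\Phi$. Its partial derivative with respect to $Q_\theta(y)$ has modulus at most $2^{-d}$. Indeed, $0\le f'\le1$, $-x\le f(x)-xf'(x)\le0$, and $L$ averages to one over $\theta$. Hence
$$\Phi(\mathcal F')-\Phi(\mathcal F)\le2\delta(\mathcal F,\mathcal F').$$

Let $\mathcal F_j$ observe $T,U,Y$ and $S_1,\dots,S_j$. Then $\mathcal F_0$ is at least as informative as the resample, and $\mathcal F_d$ is equivalent to the sample. It suffices to bound $\Phi(\mathcal F_d)-\Phi(\mathcal F_0)$ from below. Take $b=\mathbb E\log L$, computed in $\mathcal F_d$.

*Adding the coordinates.* Let $\Phi_j$ and $\mu_j$ be the conditional means, given $(T,U)$, of $\psi((\log L-b)/s)$ and $(\log L-b)/s$ in $\mathcal F_j$. Both are nondecreasing in $j$, by convexity.

We have $s\mu_d=\sum_iI(T_i)-b$, where $I(t)\in[0,\log2]$ is the mutual information between $\theta_i$ and $t$ trials. The function $I$ is nondecreasing. Nondecreasing functions of distinct multinomial counts are nonpositively correlated [7]. Thus $|\mu_d|\le1$ with probability at least $3/4$. Fix $(T,U)$ satisfying this and (6).

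In each $\mathcal F_j$ we have $L=\prod_iL_i$, with independent factors
$$L_i=1+\theta_i\,\mathbb E(\theta_i\mid\text{data})\in(0,2).$$
As $x\log^2x\le1$ on $(0,2)$, each $\log L_i$ has second moment at most one. So $(\log L)/s$ has variance at most $1/4$. By Chebyshev's inequality there is an absolute $K$ such that $\mu_0\le-K$ implies $\Phi_d-\Phi_0\ge c$.

Otherwise every $\mu_j$ lies in $[-K,1]$. Let $R=\prod_{i\ne j}L_i$, which is common to $\mathcal F_{j-1}$ and $\mathcal F_j$. Chebyshev's inequality gives $\mathbb E\psi'((\log R-b)/s)\ge c$. By (7) and the bound $\psi'(y+h)\ge e^{-|h|}\psi'(y)$, the function $x\mapsto f(Rx)/R$ has second derivative at least $\psi'((\log R-b)/s)/(8s)$ on $(0,2)$.

Now change to the law under which $\theta_j$ is independent of $(S_j,Y_j)$, keeping the marginals and the other coordinates. Under it, $\Phi_{j-1}$ and $\Phi_j$ are the expectations of $f(RL_j)/R$ for the old and the new $L_j$. The old $L_j$ is the conditional mean of the new one given $(\theta_j,Y_j)$, and their mean squared difference is $g_j$. Strong convexity therefore gives $\Phi_j-\Phi_{j-1}\ge cg_j/s$.

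In either case $\Phi_d-\Phi_0\ge c\min(1,\sum_jg_j/\sqrt d)$. This holds with probability at least $1/2$, and the difference is always nonnegative. □

*Proof of the lower bound in Theorem 1.* For $m\ge n^{4/3}$ take $d=\max(1,\lfloor n^2/m\rfloor)$ in Proposition 5. Smaller $m$ are covered because $D_{n,m}$ is nonincreasing in $m$. □

*Proof of Proposition 3.* By monotonicity we may take $m=\lfloor cn\log^2n\rfloor$. Put $\beta=m/n$ and $k=\lceil\sqrt\beta\rceil+1$. For $\lambda\in[0,k]$, let $\mathcal G$ observe $M\sim\mathrm{Poi}(\beta N)$, where $N\sim\mathrm{Poi}(\lambda)$. Let $\mathcal G'$ observe $\mathrm{Poi}(\lambda/2)$. We first show that
$$\eta:=\delta(\mathcal G,\mathcal G')\ge e^{-Ck}.\tag{8}$$

Take a kernel with worst error $\eta'$, and let $h(N)$ be its probability of returning $k$ given $N$. The entire function
$$G(z)=\sum_{N\ge0}\Big(h(N)-\binom Nk2^{-N}\Big)\frac{z^N}{N!}$$
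is bounded by $\eta'e^k$ on $[0,k]$ and by $e^{3k}$ on $|z|\le3k$. The two-constants theorem [15] bounds $\log|G|$ by the average of the logarithms of these bounds, weighted by harmonic measure in the disc slit along $[0,k]$. By scale invariance there is an absolute $\alpha>0$ with $|G|\le\tau:=(\eta')^\alpha e^{3k}$ on $|z|=2k$. Cauchy's estimates give
$$h(k-1)\le\tau,\qquad h(k)\ge2^{-k}-\tau.$$
The Cauchy–Schwarz inequality, applied to the likelihood ratio of $\mathrm{Poi}(\beta k)$ to $\mathrm{Poi}(\beta(k-1))$, gives
$$h(k)^2\le h(k-1)e^{\beta/(k-1)}\le\tau e^k.$$
Thus $\tau\ge4^{-k-1}e^{-k}$, which proves (8). For small $c$ and large $n$ it follows that $\eta\ge n^{-1/8}$.

There are a finitely supported prior and a finite decision problem, with losses in $[0,1]$, whose Bayes risks $R$ in $\mathcal G$ and $R'$ in $\mathcal G'$ satisfy $R-R'\ge\eta/2$. Take $d=\lfloor\sqrt n\rfloor$ independent copies, and charge loss one when the average loss exceeds $R'+\eta/4$.

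In the product of the $\mathcal G'$, coordinatewise Bayes rules have risk $O(1/(d\eta^2))$ by Chebyshev's inequality. In the product of the $\mathcal G$, the losses are independent given the data and the decisions. Their conditional means are at least the posterior Bayes risks, which are independent with mean $R$. Two applications of Chebyshev's inequality show that every rule has risk $1-O(1/(d\eta^2))$. The deficiency between the products therefore tends to one.

Finally let $P(\{x\})=\lambda_x/n$ for $1\le x\le d$, with the remaining mass at $0$. The counts of $1,\dots,d$ are sufficient in both a sample and a resample. The distance between $\mathrm{Bin}(j,p)$ and $\mathrm{Poi}(jp)$ is at most $p$ [3], so multinomial counts in cells of total probability $p$ are within $p$ of independent Poisson counts. Apply this to the samples and, conditionally, to the resample. The two experiments in the statement, restricted to these $P$, are then within $O(dk/n)=o(1)$ of the two products. □

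## 8. CONCLUDING REMARKS

Theorem 1 and the threshold $n\log^2n$ are sharp up to constants, which we have not tried to identify. For experiments of parametric type, logarithmic gaps remain in two ranges.

When $n^2/\log n<m<n^2$, Theorems 1 and 2 together give $O((n/m)\log^{1/3}n)$, against the lower bound $cn/m$. We expect the logarithm to be an artefact of the proof. When $m=n^{1+o(1)}$, we do not know how much of the factor $\log^2n$ in Corollary 4 is needed. Proposition 3 shows that it cannot be removed by a kernel that simulates a large subsample for all experiments at once.

## APPENDIX A: AUXILIARY RESULTS

If $\xi$ is the integer nearest to $\sigma Z$, then
$$|\xi|\le2\sigma|Z|\,\mathbf 1\{2\sigma|Z|\ge1\}.\tag{9}$$

**Lemma 11.** *For this $\xi$, and for $|t|\le2$ and $0\le s\le1$,*
$$\mathbb Ee^{t\xi+s|\xi|}\le\exp\big(C\sigma^2e^{-1/(16\sigma^2)}(t^2+s)\big).$$

*Proof.* For $\sigma\ge1$, symmetry and (9) give $\mathbb Ee^{2t\xi}\le e^{8\sigma^2t^2}$ and $\mathbb Ee^{2s|\xi|}\le e^{C\sigma^2s}$. Apply the Cauchy–Schwarz inequality.

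For $\sigma<1$, symmetry bounds the expectation by $1+C(t^2+s)\mathbb E(\xi^2e^{3|\xi|})$. By (9) and Cauchy–Schwarz, the last expectation is at most $C\sigma^2\,\mathbb P(2\sigma|Z|\ge1)^{1/2}\le C\sigma^2e^{-1/(16\sigma^2)}$. □

**Lemma 12.** *If the integers $\zeta_x$ satisfy $|\zeta_x|\le\lambda_x/2$, then the translate of $\bigotimes\mathrm{Poi}(\lambda_x)$ by $\zeta$ is within $C(\sum\zeta_x^2/\lambda_x^2)^{1/2}$ of $\bigotimes\mathrm{Poi}(\lambda_x+\zeta_x)$.*

*Proof.* The density of $1+\mathrm{Poi}(\lambda)$ with respect to $\mathrm{Poi}(\lambda+1)$ is $k\mapsto e(k/\lambda)(\lambda/(\lambda+1))^k$. With $u=1/(\lambda+1)$, its second moment is $e^u(1-u+u^2)\le1+eu^2$. So the Hellinger distance is at most $C/\lambda$. Use the triangle inequality over $|\zeta_x|$ steps, and then subadditivity of squared Hellinger distance over products. □

**Lemma 13.** *For each even $r\ge2$ there is a $\kappa>0$ with the following property. Let $h\ge2r$ be an integer, $0<\varepsilon\le1/2$, $\mu=\varepsilon h$ and $\sigma^2\le\kappa\mu$. Let $\xi$ be a bounded integer variable satisfying (9), and put $\phi(z)=\mathbb Ez^\xi$. Then there is*
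$$V(z)=1+\sum_{j=1}^rv_j(z^{-1}-1)^j,\qquad|v_j|\le C_r\mu^j,$$
*such that $\phi V-1$ vanishes to order at least $r$ at $1$ and $\mathsf T_\varepsilon(z^hV)$ is a probability generating function.*

*Proof.* Put $u=z^{-1}-1$, $\beta=\max(1,\sqrt\mu)$ and $s=\mu/\beta$. Take $\kappa\le1$. By (9),
$$\mathbb E|\xi|^j\le C_r\min(\sigma,\sigma^2)^j\le C_r(\sqrt\kappa s)^j,\qquad j\le r.$$
The coefficient of $u^j$ in $\phi$ is $\mathbb E\binom{-\xi}j$, which has modulus at most $\mathbb E|\xi|^j$. For $j<r$ let $v_j$ be the coefficient of $u^j$ in $1/\phi$. Then $|v_j|\le C_r(\sqrt\kappa s)^j$, and the vanishing condition holds for any $v_r$. We choose $v_r$ to obtain positivity.

The coefficient of $z^{h-J}$ in $\mathsf T_\varepsilon(z^hu^j)$ is the $\mathrm{Bin}(h,\varepsilon)$ probability of $J$ multiplied by
$$k_j(J)=\sum_{i=0}^j(-1)^{j-i}\binom ji\frac{(J)_i}{(h)_i\varepsilon^i}.$$
Since $\mathsf T_\varepsilon(z^hu^j)$ vanishes to order $j$ at $1$, the polynomial $k_j$ is orthogonal under this binomial law to all polynomials of lower degree. So $p_j=(h)_j\varepsilon^jk_j$ is the monic Krawtchouk polynomial, which satisfies [8, Section 9.11]
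$$p_{j+1}=(J-\mu-j(1-2\varepsilon))p_j-j(h-j+1)\varepsilon(1-\varepsilon)p_{j-1}.$$
It follows that $p_j/\beta^j$ is monic in $t=(J-\mu)/\beta$, with coefficients bounded in terms of $r$. Moreover $s^jk_j=(h^j/(h)_j)\,p_j/\beta^j$ and $1\le h^j/(h)_j\le2^j$. For some $K=K_r\ge1$ we therefore have
$$|s^jk_j|\le K(1+t^r)\quad(j<r),\qquad s^rk_r\ge t^r/2-K.$$
Taking $v_r=s^r/(2K)$ gives
$$1+\sum_{j=1}^rv_jk_j\ge\frac12+\frac{t^r}{4K}-C_r\sqrt\kappa\,(1+t^r),$$
which is nonnegative for small $\kappa$. The coefficients add up to $V(1)=1$. □

**Lemma 14.** *Suppose that $P(\{y\})\ge p>0$ for all $y\in A$. Let $x\in A$, let $\rho$ be a configuration in $A$, and let $j\ge4r$ and $k\le|\rho|+j$. Then*
$$\|\mathsf S_k((z_x-1)^rz^\rho P^j)\|_1\le C_r(jp)^{-r/2}.$$

*Proof.* Put $T=|\rho|+j$ and write $z^\rho P^j=t_1\cdots t_T$, where each factor is $P$ or some $z_y$ with $y\in A$. For $s\le r$, let $H_s$ be the average of
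$$\prod_{v\in I}(z_x-t_v)\prod_{v\notin I}t_v$$
over sets $I$ of size $s$.

The density of $z_yP^h$ with respect to $P^{h+1}$ is the multiplicity of $y$ divided by its mean. Hence $\|(z_y-P)P^h\|_1\le((h+1)p)^{-1/2}$. Each $z_x-t_v$ is $z_x-P$ or a difference of two such terms. Allotting $\lfloor j/(2r)\rfloor$ of the remaining factors $P$ to each of them gives $\|H_s\|_1\le C_r(jp)^{-s/2}$.

Adding $i\le r$ copies of $x$ and applying $\mathsf S_T$ replaces a random set of the factors by $z_x$. Given its size, this set is uniform. Its size is the number of new copies retained, whose $s$th binomial moment is $f_s(i)=\binom is(T)_s/(T+i)_s$. Expanding $z_x=t_v+(z_x-t_v)$ gives
$$\mathsf S_T(z_x^iz^\rho P^j)=\sum_{s=0}^rf_s(i)H_s.$$
By Leibniz's rule, the $r$th derivative of $f_s$ on $[0,r]$ has modulus at most $C_rT^{s-r}$. The same holds for its $r$th difference at $0$. As $T\ge\sqrt{jp}$, this proves the claim for $k=T$. The general case follows on applying $\mathsf S_k$. □

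## APPENDIX B: ADDITIONAL PROOFS

*Proof of Lemma 7.* Let $v=64\Lambda$, let $\varphi_v$ be the $\mathrm N(0,v)$ density, and define
$$s(M,u)=\varphi_v(u)\,\mathbb E(1+u/v+\mathrm iZ/\sqrt v)^M.$$
Averaging over $M\sim\mathrm{Poi}(\lambda)$ gives $\varphi_v(u)e^{\lambda u/v-\lambda^2/(2v)}=\varphi_v(u-\lambda)$. With $\omega=1+(Z'+\mathrm iZ)/\sqrt v$, rotation invariance gives $\int s(M,u)\,du=\mathbb E\omega^M=1$ for each fixed $M$.

The Hermite polynomial $\mathrm{He}_M(x)=\mathbb E(x+\mathrm iZ)^M$ is positive for $x\ge2\sqrt M$. Indeed, the recurrence $\mathrm{He}_{j+1}=x\mathrm{He}_j-j\mathrm{He}_{j-1}$ keeps successive ratios at least $x/2$. So $s(M,u)\ge0$ when $M\le4\Lambda$ and $u\ge-v/2$.

For $u=\sqrt vZ'$ and $M\sim\mathrm{Poi}(\lambda)$, these conditions fail with probability at most $2e^{-2\Lambda}$. Also
$$\mathbb E|\omega|^{2M}=(1-2\lambda/v)^{-1}e^{2\lambda^2/(v-2\lambda)}\le2e^\Lambda.$$
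By Cauchy–Schwarz, the expected negative mass of $s(M,\cdot)$ is at most $2e^{-\Lambda/2}$. The normalized positive part of $s$ is the required kernel. □

*Proof of Lemma 8.* Put $\mu=\varepsilon L$ and $b=\mu/40$, so that $\varepsilon N\ge10b$. We may assume that $b\ge1$. For complex $x$ define
$$h_k(x;t)=\binom xk(1-t)^kt^{x-k},\qquad h_k(x)=h_k(x;\varepsilon),\qquad\hat h_k(y)=\mathbb Eh_k(y+\mathrm i\sigma Z).$$
Write the observation as $Y=N+\sigma Z'$, and put $w=\sigma(Z'+\mathrm iZ)$. The function $\hat h_k$ is real on the real line. By the mean value property, $\mathbb E\hat h_k(Y)=\mathbb Eh_k(N+w)=h_k(N)$, which is the target probability.

*Positivity.* Let $k\le L$ and $y\ge k+3b$. For real $u>k$ put
$$\ell(u)=\frac{h_k'(u)}{h_k(u)}=\log\varepsilon+\sum_{i=0}^{k-1}\frac1{u-i}\le\log\frac{\varepsilon u}{u-k}.$$
Then $\ell(k+b)\le\log80$. For small $c_0$ there is consequently a $u\ge k+b$ with $u+\sigma^2\ell(u)=y$. Shifting the contour of the Gaussian integral gives
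$$\hat h_k(y)=e^{\sigma^2\ell(u)^2/2}h_k(u)\,\mathbb E\prod_{i=0}^{k-1}(1+\mathrm is_i)e^{-\mathrm is_i},\qquad s_i=\frac{\sigma Z}{u-i}.$$
For real $s$ we have $|\log(1+\mathrm is)-\mathrm is|\le s^2/2$. The expectation therefore differs from one by at most $\mathbb Ee^{\sigma^2Z^2/(2b)}-1<1$. Hence $\hat h_k(y)>0$.

*A moment bound.* Let $j=N-k\ge b$ and $\varepsilon\le t<1$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives
$$|h_k(N+w;t)|\le h_k(N;t)\exp\big(\ell\operatorname{Re}w+|w|^2/(2j)\big),$$
where now $\ell=\log t+\sum_{i<k}(N-i)^{-1}=\log(tN/j)+O(1)$. Since
$$\ell^2\le C\big(tN/j+j/(tN)\big)\le C(tN+j)/\mu,$$
Gaussian integration yields
$$\big(\mathbb E|h_k(N+w;t)|^2\big)^{1/2}\le Ch_k(N;t)\,e^{Cc_0(tN+j)}.\tag{10}$$
The constants here do not depend on $c_0$, provided it is small.

*The kernel.* Let $k(y)=\lfloor y-3b\rfloor$ and $\Sigma(y)=\sum_{k\le k(y)}\hat h_k(y)$. If $0\le k(y)\le L$, return each $k\le k(y)$ with probability $\hat h_k(y)/\max(1,\Sigma(y))$. Put any remaining mass at $0$, and return $0$ for all other $y$.

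On the event $G=\{|Y-N|\le b\}$ we have $2b\le N-k(Y)\le5b$. The total variation error is thus at most
$$\mathbb P(\mathrm{Bin}(N,\varepsilon)<5b)+\sum_{k\le N-5b}\mathbb E\big(\mathbf 1_{G^c}|\hat h_k(Y)|\big)+\mathbb E\big(\mathbf 1_G|\Sigma(Y)-1|\big).$$
The first term is at most $e^{-c\mu}$. By (10) and the binomial moment generating function, the second is at most $Ce^{Cc_0\mu}\,\mathbb P(G^c)^{1/2}$. Since $\mathbb P(G^c)\le2e^{-\mu/(3200c_0)}$, this is at most $Ce^{-c\mu}$ for small $c_0$.

For the third term use the identity
$$1-\sum_{i=0}^kh_i(x)=\int_\varepsilon^1(x-k)\,h_k(x;t)\,\frac{dt}t,$$
which follows by differentiating in $\varepsilon$. If $2b\le N-k\le5b$, then $N-k\le tN/2$, and so $h_k(N;t)\le e^{-tN/8}$. By (10),
$$\mathbb E\Big|1-\sum_{i\le k}\hat h_i(Y)\Big|\le C\mu\int_\varepsilon^1e^{-tN/16}\,\frac{dt}t\le Ce^{-c\mu}.$$
Summing over the $O(\mu)$ possible values of $k(Y)$ completes the proof. □

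## REFERENCES

1. B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the Statistical Complexity of Sample Amplification", arXiv:2201.04315 (2022).
2. B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample Amplification: Increasing Dataset Size even when Learning is Impossible", arXiv:1904.12053 (2019).
3. A. D. Barbour and P. Hall, "On the Rate of Poisson Convergence", Math. Proc. Cambridge Philos. Soc. **95**, 473–480 (1984).
4. V. Feldman, S. Kale, M. Majid, and K. Talwar, "Data-Dependent Probability Estimation via Sample Amplification", arXiv:2611.28399 (2026).
5. J. Helgeland, "Additional Observations and Statistical Information in the Case of 1-Parameter Exponential Distributions", Z. Wahrsch. Verw. Gebiete **59**, 77–100 (1982).
6. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, New York, 2003).
7. K. Joag-Dev and F. Proschan, "Negative Association of Random Variables with Applications", Ann. Statist. **11**, 286–295 (1983).
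8. R. Koekoek, P. A. Lesky, and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues* (Springer, Berlin, 2010).
9. L. Le Cam, "Sufficiency and Approximate Sufficiency", Ann. Math. Statist. **35**, 1419–1455 (1964).
10. L. Le Cam, "On the Information Contained in Additional Observations", Ann. Statist. **2**, 630–649 (1974).
11. M. Lou, G. Bresler, and A. Pananjady, "Computationally Efficient Reductions between Some Statistical Models", arXiv:2402.07717 (2024).
12. M. Lou, G. Bresler, and A. Pananjady, "Efficient Reductions from a Gaussian Source with Applications to Statistical-Computational Tradeoffs", arXiv:2510.07250 (2025).
13. E. Mammen, "The Statistical Information Contained in Additional Observations", Ann. Statist. **14**, 665–678 (1986).
14. F. Ouimet, "On the Le Cam Distance between Poisson and Gaussian Experiments and the Asymptotic Properties of Szasz Estimators", arXiv:2010.05146 (2020).
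15. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge Univ. Press, Cambridge, 1995).
16. B. Roos, "Binomial Approximation to the Poisson Binomial Distribution: The Krawtchouk Expansion", Theory Probab. Appl. **45**, 258–272 (2001).
17. A. Teh and Y. Polyanskiy, "Comparing Poisson and Gaussian Channels (Extended)", arXiv:2306.16735 (2023).
18. E. N. Torgersen, *Comparison of Statistical Experiments* (Cambridge Univ. Press, Cambridge, 1991).
19. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
20. T. Wiklund, "The Deficiency Introduced by Resampling", Math. Methods Statist. **27**, 145–161 (2018).
21. T. Wiklund, "Information in Additional Observations of a Non-Parametric Experiment That Is Not Estimable", arXiv:2007.09691 (2020).
22. Y. Yatracos, "Assessing the Quality of Bootstrap Samples and of the Bootstrap Estimates Obtained with Finite Resampling", Statist. Probab. Lett. **59**, 281–292 (2002).
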